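\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\wm}{\stackrel{w}{\succeq}}
\newcommand{\pl}{\stackrel{p}{\succeq}}

\title{Short proofs of stochastic comparisons for series and parallel systems with dependent proportional odds components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panja, Kundu and Pradhan showed that the $p$-larger order between odds ratios yields the usual stochastic order between series systems with proportional odds components and Archimedean survival copulas, provided that one generator is log-convex and the two generators satisfy a superadditivity condition. We give a short, self-contained proof based on the odds $\varphi/(1-\varphi)$ of the generator $\varphi$. It needs only log-convexity of these odds, which is a weaker assumption. The same substitution proves three of their other four comparison theorems. The remaining one, on the hazard rate order, is false as stated. We give a counterexample and prove a version with a modified convexity assumption.
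\end{abstract}

\section{Introduction}

A system whose components have lifetimes $X_1,\ldots,X_n$ fails at time $X_{1:n}=\min_iX_i$ if it is connected in series, and at time $X_{n:n}=\max_iX_i$ if it is connected in parallel. A standard question is how heterogeneity of the components affects these two times. For dependent components with proportional hazard rates, see Li and Fang \cite{LF} and Fang et al.\ \cite{FLL}.

In the proportional odds (PO) model \cite{B,MO}, heterogeneity enters through the odds of survival. Let $F$ be a baseline lifetime distribution function, let $\bar F=1-F$, and put $\tau=\tau(x)=\bar F(x)/F(x)$. A component with odds ratio $a>0$ has survival and distribution functions
\begin{equation}\label{po}
\bar F_a(x)=\frac{a\tau}{1+a\tau},\qquad F_a(x)=\frac1{1+a\tau},
\end{equation}
with $F_a(x)=F(x)$ when $F(x)\in\{0,1\}$. Kundu et al.\ \cite{KHN} compared systems of independent PO components.

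Dependence will be described by an Archimedean copula
$$K_\varphi(u_1,\ldots,u_n)=\varphi\big(\phi(u_1)+\cdots+\phi(u_n)\big),\qquad n\ge2.$$
Its generator $\varphi:[0,\infty]\to[0,1]$ is continuous, decreasing and convex, with $\varphi(0)=1$ and $\varphi(\infty)=0$. It is strictly decreasing up to its first zero $t_*\in(0,\infty]$, and $\phi:[0,1]\to[0,t_*]$ is its inverse. For $n=2$ every such function generates a copula \cite[Theorem 4.1.4]{N}.

Panja, Kundu and Pradhan \cite{PKP} stated five comparison theorems in this setting. We take the first, their Theorem 3.1 on the $p$-larger order, as the main theorem, but we treat all five. Their proof differentiates the system survival function in each log-parameter, checks the Schur--Ostrowski criterion, and applies a characterization of the functions that preserve the $p$-larger order.

Later papers allow more general marginals. Arab et al.\ \cite{AHO} also use the Schur--Ostrowski criterion. Das et al.\ \cite{DKT} obtain results under the $p$-larger order; we have seen only their abstract. The work closest to ours is that of Torrado \cite{T}. Her Proposition 3.3 and Remark 3.6 compare sums inside the generator, assuming that $\phi$ composed with the marginal is convex or concave in the parameter. We use the same reduction. Her Proposition 3.7 treats log-convex generators by partial derivatives, and yields the main theorem when applied to survival functions with parameter $\log a$.

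Our simplification is to take odds of the generator as well as of the marginals. If $\omega=\varphi/(1-\varphi)$, the series system has survival function $\varphi(\sum_i\omega^{-1}(\alpha_i\tau))$. For log-convex $\varphi$,
$$\log\omega=\log\varphi-\log(1-\varphi)$$
is a sum of two convex functions, and one summation by parts then compares the two systems. No partial derivative and no theorem on Schur-convex functions is needed. The proof also identifies the exact hypothesis: for a common positive generator, the conclusion of the main theorem holds if and only if $\omega$ is log-convex.

Section 2 contains the definitions and two classical lemmas, with their proofs. Section 3 proves the main theorem and its analogue for weak supermajorization, and then refutes and corrects the hazard rate theorem of \cite{PKP}. Section 4 deals with parallel systems and Section 5 with applications. Our theorems have the same numbers as their counterparts in the arXiv version of \cite{PKP}, to which all our comments refer.

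\section{Preliminaries}

The words increasing and decreasing are used in the weak sense. Let $a_{(1)}\le\cdots\le a_{(n)}$ be the ordered coordinates of $\mathbf a\in\mathbb R^n$.

\begin{definition}
We write $\mathbf a\wm\mathbf b$ (weak supermajorization) if $\sum_{i\le j}a_{(i)}\le\sum_{i\le j}b_{(i)}$ for $j=1,\ldots,n$. For positive vectors, we write $\mathbf a\pl\mathbf b$ (the $p$-larger order) if $\prod_{i\le j}a_{(i)}\le\prod_{i\le j}b_{(i)}$ for $j=1,\ldots,n$.
\end{definition}

\begin{definition}{\rm\cite{SS}}
For lifetimes $U$ and $V$, we write $U\le_{st}V$ if $\bar F_U\le\bar F_V$, $U\le_{hr}V$ if $\bar F_V/\bar F_U$ is increasing, and $U\le_{rhr}V$ if $F_V/F_U$ is increasing. Points where a ratio is $0/0$ are omitted.
\end{definition}

The first lemma is the inequality of Tomi\'c and Weyl (see \cite[Section 4.B]{MOA}), with its classical proof.

\begin{lem}\label{tw}
Let $f$ be decreasing and convex on an open interval containing the coordinates of $\mathbf a$ and $\mathbf b$. If $\mathbf a\wm\mathbf b$, then $\sum_if(a_i)\ge\sum_if(b_i)$. For increasing concave $f$ the inequality is reversed.
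\end{lem}
\begin{pf}
Order both vectors increasingly and let $-c_i$ be the right derivative of $f$ at $b_i$. Then $c_1\ge\cdots\ge c_n\ge c_{n+1}:=0$. Since $f$ lies above its supporting lines,
$$\sum_{i=1}^n\big(f(a_i)-f(b_i)\big)\ge\sum_{i=1}^nc_i(b_i-a_i)=\sum_{j=1}^n(c_j-c_{j+1})\sum_{i=1}^j(b_i-a_i)\ge0.$$
For the last assertion, consider $-f$.
\end{pf}

The second lemma is also standard \cite[Lemma A.1]{LF}.

\begin{lem}\label{cop}
If $\phi_2\circ\varphi_1$ is superadditive, then $K_{\varphi_1}\le K_{\varphi_2}$ on $(0,1)^n$.
\end{lem}
\begin{pf}
Superadditivity gives $\phi_2\big(\varphi_1(\sum_i\phi_1(u_i))\big)\ge\sum_i\phi_2(u_i)$. Apply the decreasing function $\varphi_2$.
\end{pf}

\section{Series systems with dependent PO components}

In this section $X\sim PO(\bar F,\ba,\varphi)$ means that $X_i$ has survival function $\bar F_{\alpha_i}$ and that $X=(X_1,\ldots,X_n)$ has survival copula $K_\varphi$. Where $F(x)\in\{0,1\}$, every system distribution function equals $F(x)$. For the usual stochastic order we may therefore fix $x$ with $0<\tau<\infty$. We write $\bu=(\bar F_{\alpha_i}(x))_{i\le n}$ and $\bv=(\bar F_{\beta_i}(x))_{i\le n}$.

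The odds $\omega=\varphi/(1-\varphi)$ form a decreasing bijection from $(0,t_*)$ to $(0,\infty)$. Convexity and differentiability assumptions on a generator refer to the interval $(0,t_*)$. Put $g=\omega^{-1}$. By (\ref{po}), $\omega(\phi(u_i))=u_i/(1-u_i)=\alpha_i\tau$, so
\begin{equation}\label{ser}
K_\varphi(\bu)=\varphi\Big(\sum_{i=1}^ng(\alpha_i\tau)\Big).
\end{equation}
Recall that the inverse of a strictly decreasing convex function is convex, and the inverse of a strictly increasing convex function is concave.

We can now prove the main theorem.

\begin{thm}\label{main}
Let $X\sim PO(\bar F,\ba,\varphi_1)$ and $Y\sim PO(\bar F,\bb,\varphi_2)$, with $\phi_2\circ\varphi_1$ superadditive. Assume that some $\varphi\in\{\varphi_1,\varphi_2\}$ is log-convex or, more generally, has log-convex odds $\omega$. Then
$$\ba\pl\bb\quad\text{implies}\quad X_{1:n}\le_{st}Y_{1:n}.$$
\end{thm}
\begin{pf}
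As $1-\varphi$ is concave, $-\log(1-\varphi)$ is convex. Hence $\log\omega=\log\varphi-\log(1-\varphi)$ is convex under either assumption, and its inverse $s\mapsto g(e^s)$ is decreasing and convex. The relation $\ba\pl\bb$ says that $(\log(\alpha_i\tau))_i\wm(\log(\beta_i\tau))_i$, so Lemma \ref{tw} gives
\begin{equation}\label{sum}
\sum_{i=1}^ng(\alpha_i\tau)\ge\sum_{i=1}^ng(\beta_i\tau).
\end{equation}
By (\ref{ser}) and Lemma \ref{cop},
\begin{equation}\label{chain}
\bar F_{X_{1:n}}(x)=K_{\varphi_1}(\bu)\le K_\varphi(\bu)\le K_\varphi(\bv)\le K_{\varphi_2}(\bv)=\bar F_{Y_{1:n}}(x),
\end{equation}
as required.
\end{pf}

\begin{remark}\normalfont
The assumption on $\omega$ is strictly weaker than that on $\varphi$. For $-1\le\theta<0$, the bivariate Ali--Mikhail--Haq generator $\varphi(t)=(1-\theta)/(e^t-\theta)$ is not log-convex, but its odds $(1-\theta)/(e^t-1)$ are.
\end{remark}

For a common positive generator, no further weakening is possible.

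\begin{propo}\label{conv}
Fix $\varphi$ with $t_*=\infty$, and $F$ with $0<F(x)<1$ for some $x$. Suppose that $X_{1:n}\le_{st}Y_{1:n}$ whenever $X\sim PO(\bar F,\ba,\varphi)$, $Y\sim PO(\bar F,\bb,\varphi)$ and $\ba\pl\bb$. Then $\omega$ is log-convex.
\end{propo}
\begin{pf}
For real $a\le b$ and $m=(a+b)/2$, take $\tau\ba=(e^a,e^b,e^b,\ldots,e^b)$ and $\tau\bb=(e^m,e^m,e^b,\ldots,e^b)$. Then $\ba\pl\bb$. Since $\varphi$ is strictly decreasing, (\ref{ser}) gives $g(e^a)+g(e^b)\ge2g(e^m)$. By continuity $s\mapsto g(e^s)$ is convex, and hence so is its inverse $\log\omega$.
\end{pf}

Under weak supermajorization, ordinary convexity of $\omega$ is enough, and this always holds.

\begin{thm}\label{weak}
Let $X\sim PO(\bar F,\ba,\varphi_1)$ and $Y\sim PO(\bar F,\bb,\varphi_2)$, with $\phi_2\circ\varphi_1$ superadditive. Then
$$\ba\wm\bb\quad\text{implies}\quad X_{1:n}\le_{st}Y_{1:n}.$$
\end{thm}
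\begin{pf}
Take $\varphi=\varphi_1$. Since $u\mapsto u/(1-u)$ is increasing and convex, $\omega$ is convex. Thus $g$ is decreasing and convex. Lemma \ref{tw} gives (\ref{sum}), and (\ref{chain}) follows.
\end{pf}

We turn to hazard rates. For differentiable $\varphi$ we have $\varphi'<0$ on $(0,t_*)$, and we define there the positive functions
$$\rho=-\frac{\varphi'}{\varphi},\qquad\kappa=-\frac{\varphi(1-\varphi)}{\varphi'}=\frac{1-\varphi}{\rho}=-\frac{\omega}{\omega'}.$$
Thus $\rho$ is increasing exactly when $\varphi$ is log-concave, and $\kappa$ is increasing exactly when $\omega$ is log-convex. In the latter case $t_*=\infty$, because the convex function $\log\omega$ cannot tend to $-\infty$ at a finite point. Since $-yg'(y)=\kappa(g(y))$, we then have
\begin{equation}\label{rate}
R_{\ba}(\tau):=\tau\frac{d}{d\tau}\log\varphi\Big(\sum_{i=1}^ng(\alpha_i\tau)\Big)=\rho\Big(\sum_{i=1}^ng(\alpha_i\tau)\Big)\sum_{i=1}^n\kappa\big(g(\alpha_i\tau)\big).
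\end{equation}

Theorem 3.3 of \cite{PKP} asserts that $\ba\wm\bb$ implies $X_{1:n}\le_{hr}Y_{1:n}$ when the common generator is log-concave and $\varphi(1-\varphi)/\varphi'=-\kappa$ is decreasing and either concave or convex. The convex case fails.

\begin{counterexample}\normalfont
Let $n=2$ and let $\varphi$ be the inverse of the decreasing convex function $\phi(u)=1-u-\log u$. Then $\varphi'=-\varphi/(1+\varphi)$. Hence $\rho=1/(1+\varphi)$ is increasing and $-\kappa=\varphi^2-1$ is decreasing and convex, so the hypotheses just quoted hold. By (\ref{rate}),
$$R_{\ba}(\tau)=\frac{2-u_1^2-u_2^2}{1+K_\varphi(u_1,u_2)}.$$
Take $\bar F(x)=e^{-x}$, for which the hazard rate of $X_{1:2}$ is $R_{\ba}(\tau)/F(x)$. Let $\ba=(1,27)$ and $\bb=(14,14)$, so that $\ba\wm\bb$. At $x=\log127$ we have
$$\tau=\tfrac1{126},\qquad\bu=\big(\tfrac1{127},\tfrac3{17}\big),\qquad\bv=\big(\tfrac1{10},\tfrac1{10}\big).$$
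Moreover $K_\varphi(\bv)<1/200$, because $2\phi(1/10)-\phi(1/200)=0.805-\log2>0$. Therefore
$$R_{\ba}(\tau)<2-\frac9{289}<1.97<\frac{1.98}{1.005}<R_{\bb}(\tau).$$
So $\bar F_{Y_{1:2}}/\bar F_{X_{1:2}}$ has a negative derivative at $x$, and $X_{1:2}\le_{hr}Y_{1:2}$ is false. Since both coordinates of $\bb$ equal the mean of $\ba$, the example also refutes the convex case of \cite[Corollary 3.3]{PKP}.\hfill$\Box$
\end{counterexample}

A correct statement is obtained by placing the convexity assumption on $\kappa\circ g$.

\begin{thm}\label{hr}
Let $X\sim PO(\bar F,\ba,\varphi)$ and $Y\sim PO(\bar F,\bb,\varphi)$. Assume that $\varphi$ is differentiable and log-concave, and that $\kappa\circ g$ is decreasing and convex on $(0,\infty)$. Then
$$\ba\wm\bb\quad\text{implies}\quad X_{1:n}\le_{hr}Y_{1:n}.$$
\end{thm}
\begin{pf}
Here $\kappa$ is increasing, so (\ref{rate}) applies. Use Lemma \ref{tw} for $g$ and for $\kappa\circ g$. As $\rho$ is increasing, each of the two positive factors in (\ref{rate}) is at least as large for $\ba$ as for $\bb$. Hence $\bar F_{Y_{1:n}}/\bar F_{X_{1:n}}$ decreases in $\tau$. Its limit as $\tau\to\infty$ is $1$, which is also its value where $F(x)=0$. Since $\tau$ decreases in $x$, the ratio increases in $x$.
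\end{pf}

\begin{remark}\normalfont
Theorem \ref{hr} covers the generators listed in \cite[Remark 3.2]{PKP}, namely $\varphi(t)=(1-\theta)/(e^t-\theta)$ with $-1\le\theta\le0$. For these, $\rho(t)=e^t/(e^t-\theta)$ and $\kappa(g(y))=(1-\theta)/(y+1-\theta)$.

It also contains the concave case of \cite[Theorem 3.3]{PKP}, since $\kappa\circ g$ is decreasing and convex when $\kappa$ is increasing and convex. However, no generator satisfies the hypotheses of that case. They give $t_*=\infty$ and $\kappa\le1/\rho(1)$ on $[1,\infty)$. An increasing convex function on $(0,\infty)$ that is bounded above is constant. So $\log\omega$ would be affine, contradicting $\omega(0+)=\infty$.
\end{remark}

\section{Parallel systems with dependent PO components}

As in the formulas of \cite[Section 4]{PKP}, $K_\varphi$ now couples the distribution functions $F_{\alpha_i}$ rather than the survival functions. We denote this by $X\sim PO^*(\bar F,\ba,\varphi)$. Let $h(y)=g(1/y)$, which is the inverse of the increasing function $1/\omega=1/\varphi-1$. By (\ref{po}),
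\begin{equation}\label{par}
F_{X_{n:n}}(x)=K_\varphi(\mathbf1-\bu)=\varphi\Big(\sum_{i=1}^nh(\alpha_i\tau)\Big).
\end{equation}

\begin{thm}\label{pst}
Let $X\sim PO^*(\bar F,\ba,\varphi_1)$ and $Y\sim PO^*(\bar F,\bb,\varphi_2)$, with $\phi_1\circ\varphi_2$ superadditive. Assume that some $\varphi\in\{\varphi_1,\varphi_2\}$ is log-concave or, more generally, has a convex reciprocal $1/\varphi$. Then
$$\ba\wm\bb\quad\text{implies}\quad X_{n:n}\le_{st}Y_{n:n}.$$
\end{thm}
\begin{pf}
Under either assumption $1/\varphi=e^{-\log\varphi}$ is convex, so $h$ is increasing and concave. Lemma \ref{tw} gives $\sum_ih(\alpha_i\tau)\le\sum_ih(\beta_i\tau)$. By (\ref{par}) and Lemma \ref{cop},
$$K_{\varphi_1}(\mathbf1-\bu)\ge K_\varphi(\mathbf1-\bu)\ge K_\varphi(\mathbf1-\bv)\ge K_{\varphi_2}(\mathbf1-\bv).$$
That is, $F_{X_{n:n}}(x)\ge F_{Y_{n:n}}(x)$.
\end{pf}

The reversed hazard rate theorem of \cite{PKP} holds with its original hypotheses.

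\begin{thm}\label{rhr}
Let $X\sim PO^*(\bar F,\ba,\varphi)$ and $Y\sim PO^*(\bar F,\bb,\varphi)$. Assume that $\varphi$ is differentiable and log-concave, and that $\varphi(1-\varphi)/\varphi'$ is decreasing and convex. Then
$$\ba\wm\bb\quad\text{implies}\quad X_{n:n}\le_{rhr}Y_{n:n}.$$
\end{thm}
\begin{pf}
Both $\kappa$ and $h$ are increasing and concave, hence so is $\kappa\circ h$. Also $t_*=\infty$ and $yh'(y)=\kappa(h(y))$, so
$$-\tau\frac{d}{d\tau}\log\varphi\Big(\sum_{i=1}^nh(\alpha_i\tau)\Big)=\rho\Big(\sum_{i=1}^nh(\alpha_i\tau)\Big)\sum_{i=1}^n\kappa\big(h(\alpha_i\tau)\big).$$
Use Lemma \ref{tw} for $h$ and for $\kappa\circ h$. As $\rho$ is increasing, each of the two positive factors is at least as large for $\bb$ as for $\ba$. By (\ref{par}), $F_{Y_{n:n}}/F_{X_{n:n}}$ decreases in $\tau$. Its limit as $\tau\to0$ is $1$, which is also its value where $F(x)=1$. Thus it increases in $x$.
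\end{pf}

\section{Applications}

Theorem \ref{main} bounds the reliability of a series system in terms of a single summary of its odds ratios. Let $X\sim PO(\bar F,\ba,\varphi)$ with $\omega$ log-convex, and let $\gamma=(\alpha_1\cdots\alpha_n)^{1/n}$. Since $\ba\pl(\gamma,\ldots,\gamma)$,
$$\bar F_{X_{1:n}}(x)\le\varphi\big(n\phi(\bar F_\gamma(x))\big),$$
with equality when the odds ratios are all equal.

The weaker assumption also carries over to the shock model of \cite[Section 5]{PKP}. Let $X^*_{1:n}=\min_iI_iX_i$, where the $I_i$ are independent Bernoulli variables with means $p_i$, independent of $X$. Define $Y^*_{1:n}$ in the same way, with means $q_i$. These variables describe series systems exposed to initial shocks, or the smallest claims in two insurance portfolios.

\begin{coro}
Suppose that the hypotheses of Theorem \ref{main} hold and $\ba\pl\bb$, or that those of Theorem \ref{weak} hold and $\ba\wm\bb$. If $\prod_ip_i\le\prod_iq_i$, then $X^*_{1:n}\le_{st}Y^*_{1:n}$.
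\end{coro}
\begin{pf}
For $x\ge0$, we have $P(X^*_{1:n}>x)=\bar F_{X_{1:n}}(x)\prod_ip_i\le\bar F_{Y_{1:n}}(x)\prod_iq_i=P(Y^*_{1:n}>x)$.
\end{pf}

\end{document}
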